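# Scaling and renormalization beyond the proportional limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the proportional limit, the test error of ridge regression on linear random features depends on the features only through an $S$-transform. Scaling laws are obtained by using this formula far outside that limit. We prove that it remains valid there for every rotation-invariant feature map. If the model resolves $m$ degrees of freedom, the expected test error matches the formula up to a relative error $O(1/m)$, and this order is optimal. The constant depends only on two conditioning ratios. It is otherwise independent of the input dimension, the target, the singular values of the features, and the ridge, which may be zero. We deduce rigorous scaling laws for deep structured features, which correct the previously predicted exponents in two regimes.

## I. Introduction

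Ridge regression on random features is among the simplest models in which data size and model size jointly determine a scaling law. Atanasov, Zavatone-Veth and Pehlevan (2024), hereafter AZP, showed that one formula covers a large family of such models. The data and the features each renormalize the ridge by an $S$-transform, and the test error is an explicit function of the result.

Their derivation takes all dimensions to infinity at fixed ratios. Under power-law spectra, however, the resolved modes may be a vanishing fraction of the input space, and the test error itself tends to zero. An additive $o(1)$ approximation then says nothing about exponents. We need a relative error that is controlled by the number of resolved modes.

We obtain one from three principles.

1. **Centering.** A fractional-linear change of variables reduces the problem to two traceless matrices, whatever the original spectra.
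2. **Determinants control norms.** The averages of a determinant and of its inverse square root bound high moments of the resolvent, with no loss in the ambient dimension.
3. **Rotation invariance.** Two exact integration-by-parts identities then determine the one- and two-point functions.

### A. Review of Deterministic Equivalents

For general free feature maps, the rigorous results we know are asymptotic. LeJeune et al. (2022) and Patil and LeJeune (2023) treat sketches that converge to bounded operators in the proportional limit, with additive errors. Bach (2024) treats i.i.d. projections in that limit. Zavatone-Veth and Pehlevan (2023) obtain the formula for deep structured Gaussian features by the replica method. Quantitative subordination for Haar rotations measures errors in terms of the ambient dimension (Kargin 2015; Bao, Erdős and Schnelli 2017). Çakmak and Opper (2026) recently studied the inverse of a randomly rotated sum.

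Dimension-free relative bounds were introduced for ridge regression by Cheng and Montanari (2022) and for kernels by Misiakiewicz and Saeed (2024). The closest result to ours is that of Defilippis, Loureiro and Misiakiewicz (2024), extended to two-stage training by Wu et al. (2026). For $P$ samples and $N$ features, it gives relative error $\tilde O(P^{-1/2}+N^{-1/2})$ times ridge-dependent factors. It requires i.i.d. features, a polynomial lower bound on the ridge, and a ratio condition on the target.

### B. Overview and Contributions

Theorem 2 proves the general test error formula of AZP with a dimension-free relative error. It needs none of the three requirements just listed. In particular, it covers orthogonal projections, anisotropic Gaussian weights, and products of any depth conditionally on their singular values. It assumes Gaussian data and large $m$, which Defilippis et al. do not, so it does not contain their theorem.

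Section II states the random matrix result. Section III applies it to regression and derives scaling laws. The appendices prove the random matrix result.

Several tools are borrowed. The centering is in the spirit of Haagerup (1997). The expected determinant is the finite free convolution of Marcus, Spielman and Srivastava (2015), and the inverse square root is a rank-one spherical integral (Guionnet and Maïda 2005). Combining invariance identities with variance bounds follows Pastur and Vasilchuk (2000). To our knowledge, the dimension-free norm bound of Appendix A and the resulting relative estimates are new.

## II. Random Matrix Models of Feature Maps

### A. Degrees of Freedom and the $S$-transform

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\operatorname{tr}=D^{-1}\operatorname{Tr}$. For a $D\times D$ matrix $A\succeq0$ and $0<m<\operatorname{rank}A$, define $\tau_A>0$ by
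$$p_A=\tau_AA(1+\tau_AA)^{-1},\qquad \operatorname{Tr}p_A=m .$$
We call $A$ **balanced** if $\tau_A=1$. Set
$$\pi=\frac mD,\qquad \rho=\frac{\pi}{1-\pi},\qquad n=m(1-\pi),$$
$$v_A=\operatorname{Tr}p_A(1-p_A),\qquad \chi_A=\operatorname{Tr}(p_A-\pi)^2=n-v_A .$$
The $S$-transform of $A$ at $-m/D$ is $S_A=\tau_A/\rho$. Differentiating gives
$$\frac{d\log\tau_A}{dm}=\frac1{v_A},\qquad \frac{d\log S_A}{dm}=\frac{\chi_A}{nv_A}\ge0. \tag{1}$$

Our estimates involve a conditioning parameter $\Gamma\ge1$. We write $f\prec g$ if, for each fixed $s$, $\|f\|_{L^s}\le C_s\Gamma^cg$ whenever $m\ge C_s\Gamma^c$. Constants may change from line to line and are uniform in all matrices, vectors and indices. Such bounds can be multiplied by Hölder's inequality and added by Minkowski's. Only finitely many $s$ are used, so the final constants are absolute.

### B. Multiplication of Random Matrices

Let $A,B\succeq0$ be diagonal, with $B$ balanced. Let $K=OBO^\top$ with $O$ Haar distributed. We may take $O\in SO(D)$, since this does not change the law of $K$. Put
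$$p=A(1+A)^{-1},\qquad q=K(1+K)^{-1},\qquad R=[\pi(1-\pi)]^{-1/2},$$
$$U=R(p-\pi),\quad V=R(q-\pi),\quad X=(1+UV)^{-1},\quad Y=VX,\quad \mathcal Y=RY .$$
The inverse exists because
$$(1-p)(\rho+AK)(1-q)=pq+\rho(1-p)(1-q)=\pi(1+UV).$$
The matrix $Y$ is symmetric, $X=1-UY$, and $R^2/D=1/n$. Since $qX/\pi=1+(1-p)\mathcal Y$, we have
$$Q:=K(\rho+AK)^{-1}=(1-p)+(1-p)\mathcal Y(1-p). \tag{2}$$
With $g=[p(1-p)]^{1/2}$, it follows that
$$G:=(1+A^{1/2}KA^{1/2}/\rho)^{-1}=1-p-g\mathcal Yg,\qquad (1+AK/\rho)^{-1}=(1-p\mathcal Y)(1-p). \tag{3}$$
Thus $\mathcal Y$ contains all corrections to subordination.

**Proposition 1.** *Let $A,B$ be balanced, with $\max(v_A,v_B)\ge m/\Gamma$. Define*
$$\theta=\frac{\chi_B}{nv_B+v_A\chi_B},\qquad d=\operatorname{Tr}p^2+\theta v_A^2 . \tag{4}$$

*(a) Let $h$ be diagonal with $0\preceq h\preceq1$ and $\operatorname{Tr}h^2\le m$. Let $x,x'$ be vectors with $|hx'|\le|x|$. Put $J=|x-h\mathcal Yx'|^2$ and $\bar J=|x|^2+\theta|x'|^2\operatorname{Tr}h^2$. Then*
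$$\mathbb EJ-\bar J\prec\bar J/m,\qquad J\prec\bar J,\qquad J-\mathbb EJ\prec(\|q\|\bar J/n)^{1/2}|x'| .$$

*(b) We have*
$$\operatorname{Tr}(1-G)-m\prec1,\qquad \operatorname{Tr}(1-G)^2-d\prec1,\qquad \mathbb E\operatorname{Tr}(1-G)^2-d\prec d/m .$$
*If $v_A\ge m/\Gamma$, then also $\operatorname{Tr}(1-G)^2-d\prec d/\sqrt m$.*

We will also use
$$m-d=\frac{nv_Av_B}{nv_B+v_A\chi_B}\in[0,v_B], \tag{5}$$
where the upper bound follows from $v_A\le n$.

### C. Gaussian Matrices as a Limit

Pad $A$ and $B$ with zeros to dimension $D'$ and let $D'\to\infty$. Any fixed corner of $\sqrt{D'}O$ converges in law to a matrix $Z$ of independent standard Gaussians, with all moments bounded. The corresponding corner of $K/\rho$ converges to $ZBZ^\top/m$.

Our bounds do not depend on $D'$, so they pass to this limit. We call this the **Gaussian version**. In it, $\pi=0$, $n=m$ and $S_B=\tau_B/m$.

## III. Linear Random Features

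### A. Setup and Motivation

We observe $P$ independent pairs with
$$x_\mu\sim\mathcal N(0,\Sigma),\qquad y_\mu=\bar w^\top x_\mu+\epsilon_\mu,\qquad \epsilon_\mu\sim\mathcal N(0,\sigma^2),$$
the noise being independent of the inputs. For an independent feature matrix $F\in\mathbb R^{D\times N}$, let
$$\hat w=F\operatorname*{arg\,min}_{u}\Big\{\frac1P\sum_\mu(x_\mu^\top Fu-y_\mu)^2+\lambda|u|^2\Big\},\qquad E_g=(\hat w-\bar w)^\top\Sigma(\hat w-\bar w).$$
At $\lambda=0$ we take the minimizer of least norm.

We assume $FF^\top=OBO^\top$ for a deterministic $B\succeq0$. Every $F$ whose law is invariant under left rotations has this form conditionally on its singular values. In the Gaussian version, $F=ZB^{1/2}$.

For $\lambda>0$, define $m$ and the renormalized ridges by
$$\kappa_2=\frac1{\tau_\Sigma},\qquad \kappa_1=\frac{\kappa_2}{S_B},\qquad \lambda=\kappa_1\Big(1-\frac mP\Big). \tag{6}$$
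By (1), there is exactly one solution with $0<m<\min(P,\operatorname{rank}\Sigma,\operatorname{rank}B)$. Write $p=p_\Sigma$, $v=v_\Sigma$ and $\beta=\Sigma^{1/2}\bar w$. Define $\theta$ and $d$ by (4) with $v_A=v$, and set
$$\boxed{\ \bar E_g=\frac{\beta^\top\big[(1-p)^2+v\theta\,p(1-p)\big]\beta+\sigma^2d/P}{1-d/P}\ } \tag{7}$$
This is the general formula of AZP. In their notation, $m=D\,\mathrm{df}_1$, $d/P=\gamma_1$, and, by (1), $1-v\theta=d\log\kappa_2/d\log\kappa_1$.

The conditioning parameter is
$$\Gamma=\max\Big\{\frac mv,\ \frac P{P-d}\Big\}=\max\Big\{\frac{\mathrm{df}_1}{\mathrm{df}_1-\mathrm{df}_2},\ \frac1{1-\gamma_1}\Big\}.$$
The first ratio is bounded when $\Sigma$ has enough spectrum left to resolve. The second is bounded away from the double descent peak. At $\lambda=0$, all quantities are defined by their limits as $\lambda\downarrow0$.

**Theorem 2.** *There are absolute constants $C,c$ with the following property. For all $D,N,P,\Sigma,B,\bar w,\sigma$ and $\lambda\ge0$ such that $m\ge C\Gamma^c$,*
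$$\boxed{\ |\mathbb E E_g-\bar E_g|\le\frac{C\Gamma^c}{m}\,\bar E_g\ } \tag{8}$$
*If $\chi_B>0$, then also*
$$\|E_g-\bar E_g\|_{L^2}\le C\Gamma^c\Big(\frac1d+\frac{\|p_B\|}{\chi_B}\Big)^{1/2}\bar E_g . \tag{9}$$
*Both statements hold in the Gaussian version.*

We prove the theorem in the next three subsections, beginning with $\lambda>0$.

### B. Averaging Over Features

Let $\Sigma_F=\Sigma^{1/2}FF^\top\Sigma^{1/2}$. Apply Proposition 1 to the balanced pair $(\tau_\Sigma\Sigma,\tau_BB)$. By (6), its resolvent is $G=\kappa_1(\Sigma_F+\kappa_1)^{-1}$.

By (3), part (a) with $h=g$, $x=(1-p)\beta$ and $x'=g\beta$ describes $J=|G\beta|^2$. Here $\bar J$ is the quadratic form in the numerator of (7). Define
$$\mathcal R=\frac{P|G\beta|^2+\sigma^2\operatorname{Tr}(1-G)^2}{P-d},$$
$$\Delta=1+|\operatorname{Tr}(1-G)-m|+|\operatorname{Tr}(1-G)^2-d| .$$
The proposition gives
$$\mathbb E\mathcal R-\bar E_g\prec\bar E_g/m,\qquad \mathcal R\prec\bar E_g,\qquad \Delta\prec1. \tag{10}$$
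Since $\bar J\ge v\theta|g\beta|^2$ and $\theta\ge\chi_B/n^2$, it also gives
$$\mathcal R-\bar E_g\prec\big(m^{-1}+\|p_B\|/\chi_B\big)^{1/2}\bar E_g. \tag{11}$$

### C. Averaging Over Data

Write the design matrix as $Z\Sigma^{1/2}$. Add a coordinate $0$, on which $\Sigma_F$ vanishes, and append the column $\epsilon/\sigma$ to $Z$. If $\sigma=0$, append any independent standard Gaussian column. The normal equations become
$$\Sigma^{1/2}(\bar w-\hat w)+\sigma e_0=\Big(1+\frac{\Sigma_FZ^\top Z}{P\lambda}\Big)^{-1}(\beta+\sigma e_0). \tag{12}$$
For any $\tilde m,\tilde\kappa>0$ with $\lambda=\tilde\kappa(1-\tilde m/P)$, this is the Gaussian version of (3) for the pair
$$\Big(\Sigma_F/\tilde\kappa,\ \ \frac{\tilde m}{P-\tilde m}I_P\Big). \tag{13}$$
The second matrix is balanced at $\tilde m$, and its $q$ has $P$ eigenvalues equal to $\tilde m/P$.

**Balancing the first matrix.** Put $\tilde\kappa=\kappa_1e^{-t}$ and $\mu_j(t)=\operatorname{Tr}[\Sigma_F(\Sigma_F+\tilde\kappa)^{-1}]^j$. The first matrix in (13) is balanced exactly when
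$$\mu_1(t)+(P-m)e^t-P=0 .$$
At $t=0$ the left side has absolute value at most $\Delta$. Its derivative is
$$\mu_1(t)-\mu_2(t)+(P-m)e^t\ge e^{-|t|}(P-d-\Delta).$$
On the event $\mathcal G=\{\Delta\le\sqrt m\}$, the root therefore satisfies $|t|\le C\Gamma\Delta/m$.

Let $\tilde m=\mu_1(t)$, $\tilde d=\mu_2(t)$ and $\tilde G=\tilde\kappa(\Sigma_F+\tilde\kappa)^{-1}$ at this root. Then $\tilde m$, $\tilde d$ and $|\tilde G\beta|^2$ are within factors $e^{2|t|}$ of their values at $t=0$. In particular, $\tilde m-m$ and $\tilde d-d$ are $O(\Gamma\Delta)$.

The two values of $v$ for the pair (13) sum to
$$(\tilde m-\tilde d)+\frac{\tilde m(P-\tilde m)}P\ \ge\ \frac{\tilde m(P-\tilde d)}P\ \ge\ \frac{\tilde m}{2\Gamma}.$$
Hence Proposition 1 applies conditionally on $F\in\mathcal G$, with $4\Gamma$ in place of $\Gamma$. Its value of $\theta$ is $1/(P-\tilde d)$.

By (3) and (12), $E_g$ is the quantity $J$ with $h=1-\tilde G$, $x=\tilde G\beta$ and $x'=x+\sigma e_0$. Its deterministic value is $(P|\tilde G\beta|^2+\sigma^2\tilde d)/(P-\tilde d)$. Thus, on $\mathcal G$,
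$$|\mathbb E[E_g\mid F]-\mathcal R|\le C\Gamma^c\frac\Delta m\mathcal R,\qquad \operatorname{Var}(E_g\mid F)\le C\Gamma^c\,\frac{|G\beta|^2+\sigma^2}P\,\mathcal R . \tag{14}$$

**The exceptional event.** Appendix A.4 proves the a priori bound
$$E_g\prec\bar E_g . \tag{15}$$
By (10), $\mathbb P(\mathcal G^c)\prec m^{-2}$. Hölder's inequality then shows that $(E_g+\mathcal R)1_{\mathcal G^c}$ is at most $C\Gamma^c\bar E_g/m$ in $L^1$ and at most $C\Gamma^c\bar E_g/\sqrt m$ in $L^2$.

Together with (10) and (14), this proves (8). For (9), use also (11), $d\le m$, and $\bar E_g\ge(d/P)(\bar J+\sigma^2)$.

### D. Ridgeless and Gaussian Limits

The bound (15) holds in $L^4$ uniformly in $\lambda$ and $D$, so $E_g^2$ is uniformly integrable. For Gaussian features, pad $\Sigma$ and $D'B$ with zeros and use Section II.C. For $\lambda=0$, use the almost sure convergence of $\hat w$ as $\lambda\downarrow0$. The deterministic quantities converge in both limits. Enlarging $C$ completes the proof of Theorem 2. ∎

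### E. Examples

**Optimality of the rate.** Take $\Sigma=F=I_{2P}$, $\bar w=0$ and $\lambda=0$. Then $m=P$, $\Gamma=2$ and $\bar E_g=\sigma^2$. The mean of an inverse Wishart matrix gives $\mathbb EE_g=\sigma^2P/(P-1)$. The order $1/m$ in (8) therefore cannot be improved.

**White features.** For $B\propto I_N$ in the Gaussian version, $\chi_B/\|p_B\|=m$. The relative fluctuations in (9) are then $O(\Gamma^cd^{-1/2})$.

**Deep structured features.** Let
$$F=Z_1\Sigma_1^{1/2}\cdots Z_L\Sigma_L^{1/2},$$
with independent standard Gaussian $Z_\ell\in\mathbb R^{N_{\ell-1}\times N_\ell}$ and $N_0=D$. Conditionally on $Z_2,\dots,Z_L$, Theorem 2 applies with constants independent of $L$.

At fixed depth, the remaining randomness can be removed from the formula. Define $\bar E_g$ by (4), (6) and (7), with $\pi=0$ and
$$S_B=\prod_{\ell=1}^L\frac{\tau_{\Sigma_\ell}}m,\qquad \frac1{v_B}-\frac1m=\sum_{\ell=1}^L\Big(\frac1{v_{\Sigma_\ell}}-\frac1m\Big),\qquad \chi_B=m-v_B. \tag{16}$$

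**Corollary 3.** *Fix $L$. Along any sequence with $m\to\infty$ and with $m/v$ and all $m/v_{\Sigma_\ell}$ bounded,*
$$\mathbb E[E_g\mid Z_2,\dots,Z_L]=\bar E_g\big(1+O_{\mathbb P}(m^{-1/2})\big).$$

*Proof.* Put $B_L=\Sigma_L$ and $B_\ell=\Sigma_\ell^{1/2}Z_{\ell+1}B_{\ell+1}Z_{\ell+1}^\top\Sigma_\ell^{1/2}$, so that $FF^\top=Z_1B_1Z_1^\top$. We claim that $S_{B_\ell}$ and $\chi_{B_\ell}$ at $m$ agree with (16) for layers $\ell,\dots,L$, up to relative errors $O_{\mathbb P}(m^{-1})$ and $O_{\mathbb P}(m^{-1/2})$ respectively.

Assume this for $\ell+1$, and apply Proposition 1(b) conditionally on $B_{\ell+1}$. At scale $\tau_{\Sigma_\ell}\tau_{B_{\ell+1}}/m$, the first trace for $B_\ell$ is $m+O_{\mathbb P}(1)$. The second has relative error $O_{\mathbb P}(m^{-1/2})$ from the value (4), which by (5) is the value prescribed by (16).

The difference of these traces is of order $m$. A change of scale by $1+O_{\mathbb P}(1/m)$ therefore balances $B_\ell$ exactly, and changes the second trace by a factor of the same form. This proves the claim by induction.

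For $\lambda>0$, (1) and (6) give $d\log(1/\lambda)/dm\ge1/m$. Using $B_1$ in place of (16) thus moves $m$ by $O_{\mathbb P}(1)$. For $\lambda=0$, both values of $m$ equal $P$. Such a shift changes $\tau_\Sigma$ and $\tau_{B_1}$ by factors $1+O_{\mathbb P}(1/m)$.

Finally, $m-d\gtrsim m$ by (5), so $P-d\gtrsim P$. Hence (7) changes by a relative $O_{\mathbb P}(m^{-1/2})$, and Theorem 2 applies. ∎

### F. Scaling Laws in $P$ and $N$

Let $\Sigma=\operatorname{diag}(i^{-\alpha})$ with $\alpha>1$, and let $\beta_i^2=i^{-1-2\alpha r}$ with $r>0$. Let $\Sigma_\ell\propto\operatorname{diag}(j^{-\alpha_\ell})$ have trace one, with $\alpha_\ell\ge0$. To avoid logarithms, assume that $r$ and the $\alpha_\ell$ differ from $1/2$ and $1$. Implicit constants in this subsection depend only on $L$ and the exponents.

**Corollary 4.** *Suppose $D,N_1,\dots,N_L\ge2P$, and put*
$$\alpha_*=\alpha+\sum_\ell(\alpha_\ell-1)_+,\qquad M=\min(P,\lambda^{-1/\alpha_*}).$$
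*As $M\to\infty$, with probability tending to one,*
$$\boxed{\ \mathbb E[E_g\mid Z_2,\dots,Z_L]\asymp M^{-2\alpha\min(r,1)}+M^{-2\alpha\min(r,1/2)}\sum_\ell c_\ell+\sigma^2\frac MP\ }$$
*where*
$$c_\ell=\begin{cases}M/N_\ell,&\alpha_\ell<1/2,\\[2pt] \min\big\{(M/N_\ell)^{(1-\alpha_\ell)/\alpha_\ell},\ MN_\ell^{-2(1-\alpha_\ell)}\big\},&1/2<\alpha_\ell<1,\\[2pt] 1,&\alpha_\ell>1.\end{cases}$$
*For $L=1$ this is a statement about $\mathbb EE_g$. It then also holds when $D,P\ge2N_1$, with $M=\min(N_1,\lambda^{-1/\alpha_*})$.*

*Proof.* Consider $p_j=zj^{-a}/(1+zj^{-a})$ for $j\le N$, with $\sum_jp_j=m\le N/2$ and $m$ large.

First, $\sum_jp_j(1-p_j)\asymp m$. Indeed, let $j_0\le4m/3$ count the $p_j>3/4$. If $j_0\le m/2$, the other indices carry mass at least $m/2$. Otherwise the $p_j$ with $j_0<j\le3j_0/2$ are bounded away from $0$ and $1$.

Next, $p_j\asymp\min(1,zj^{-a})$ gives $m\asymp zN^{1-a}$ for $a<1$ and $m\asymp z^{1/a}$ for $a>1$. In the three ranges of $a$, the sum $\sum_jp_j^2$ has order $z^2N^{1-2a}$, $\min(z^2,z^{1/a})$ and $z^{1/a}$ respectively.

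It follows that $\tau_\Sigma\asymp m^\alpha$ and $\tau_{\Sigma_\ell}/m\asymp m^{(\alpha_\ell-1)_+}$. Equation (6) reads $\lambda\asymp(1-m/P)m^{-\alpha_*}$, so $m\asymp M$. Moreover, $d\asymp m$, $P-d\asymp P$, and $v\theta\asymp\chi_B/m\asymp\sum_\ell c_\ell$.

Splitting the target sums at $i=m$ gives
$$\sum_i\beta_i^2(1-p_i)^2\asymp m^{-2\alpha\min(r,1)},\qquad \sum_i\beta_i^2p_i(1-p_i)\asymp m^{-2\alpha\min(r,1/2)}.$$
Now apply Corollary 3, or Theorem 2 if $L=1$.

In the last case of the statement, $d\le m\le P/2$, so $\Gamma$ is again bounded. If $m>N_1/2$, then $\chi_B\ge m^2/N_1\ge m/2$ and $c_1\asymp1$. Otherwise the estimates above apply. ∎

This differs from the classification in AZP in two regimes.

- **Weights with $\alpha_\ell>1$.** The feature $S$-transform grows as a power of $m$. A ridge therefore resolves $\lambda^{-1/\alpha_*}$ modes, rather than $\lambda^{-1/\alpha}$.
- **Weights with $1/2<\alpha_\ell<1$.** The width exponent $(1-\alpha_\ell)/\alpha_\ell$ holds only while $N_\ell^{1-\alpha_\ell}\lesssim M$. At larger widths it is $2(1-\alpha_\ell)$.

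## IV. Conclusion

For rotation-invariant linear features, the accuracy of the $S$-transform formula is set by the number of resolved modes. Its use under power-law spectra is therefore justified at any ridge, away from the interpolation peak.

We have not optimized the power of $\Gamma$, and the theorem gives no information when $m$ is bounded or $\Sigma$ is almost fully resolved. Non-Gaussian data, and features correlated with the eigenvectors of $\Sigma$, would require further ideas.

## Appendix A. Norm Bounds from Determinants

We use the notation of Section II.B, with $B$ balanced but $A$ arbitrary. Let $k=\lfloor m/(6\Gamma)\rfloor$ and $\delta=k/m$. In every application, $\log(4m)\le k\le n$. Put
$$H=\rho K^{-1},\quad H_\delta=(H^{-1}+\delta)^{-1},\quad Q_\delta=(A+H_\delta)^{-1},\quad Q'=(A^{-1}+H^{-1})^{-1},$$
$$\mathcal D_\delta=\det(1+AH_\delta^{-1}),\qquad c_B=(1-\pi)^D\det(1+B).$$
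Thus $Q_0=Q$ and $\mathcal D_0\le\mathcal D_\delta$. All these quantities except $H$ and $H_\delta$ extend continuously to singular $A$ and $B$, and so do the identities below.

### 1. Two determinant estimates

**Lemma 5.** *For deterministic $A$ and any $\delta'\in[0,1]$,*
$$\mathbb E\mathcal D_{\delta'}\le4m\,c_B\det\big(1+(1+\delta')(1+1/m)A\big). \tag{17}$$
*Let $\Phi(t)=(1-\pi)^{-D/2}\det(1+e^tA)^{-1/2}\det(1+e^{-t-1/m}B)^{-1/2}$. With sums over $t\in\mathbb Z/m$,*
$$\mathbb E\mathcal D_0^{-1/2}\le\sum_t\Phi(t), \tag{18}$$
$$\mathbb E\big[\mathcal D_\delta^{-1/2}\|\rho Q_\delta\|^k\big]+\mathbb E\big[\mathcal D_0^{-1/2}\|Q'\|^k\big]\le\Big(\frac{Cm}k\Big)^k\sum_te^{k|t|}\Phi(t). \tag{19}$$

*Proof.* Let $\mathsf e_j$ be the $j$th elementary symmetric polynomial of the eigenvalues. Expanding in principal minors and using invariance gives
$$\mathbb E\mathcal D_{\delta'}=\sum_j\rho^{-j}\,\mathsf e_j(A)\,\mathsf e_j(B+\delta'\rho)\Big/\binom Dj .$$
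By the arithmetic–geometric mean inequality,
$$\det(1+z(B+\delta'\rho))\le c_B\big(1+\rho(1+\delta')z\big)^D\qquad(z>0).$$
Hence $\mathsf e_j(B+\delta'\rho)\le c_B\,\rho^j(1+\delta')^j\inf_{y>0}y^{-j}(1+y)^D$.

The infimum equals $\binom Dj/\mathbb P(\mathrm{Bin}(D,j/D)=j)$. This probability is the largest atom of that law, so Markov's inequality bounds it below by $1/(4j+2)$. Since $4j+2\le4m(1+1/m)^j$, we obtain (17).

For the other bounds we may assume $A,B\succ0$. Adding a small multiple of the identity to each only decreases $\Phi$, and preserves $\operatorname{Tr}q\le2m$ and $\operatorname{Tr}(1-q)\le D-m$, which is all we use.

Let $u$ be uniform on the sphere and $z$ standard Gaussian. For $T\succ0$, polar coordinates give
$$\mathbb E|z|^{2k}\;\mathbb E(u^\top Tu)^{-D/2-k}=\det T^{-1/2}\,\mathbb E(z^\top T^{-1}z)^k . \tag{20}$$
The last expectation is at least $(k/e)^k\|T^{-1}\|^k$. By Gaussian integration by parts, it is at most $(\operatorname{Tr}T^{-1}+2k\|T^{-1}\|)^k$.

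Averaging over $O$ makes $\xi=u^\top Au$ independent of $u^\top H_\delta u$. Applying (20) first to $A+H_\delta$ and then to $H_\delta+\xi$ gives
$$\mathbb E\frac{\|Q_\delta\|^k}{\det(A+H_\delta)^{1/2}}\le\mathbb E_\xi\frac{\big(e\operatorname{Tr}(H_\delta+\xi)^{-1}/k+2e/\xi\big)^k}{\det(H_\delta+\xi)^{1/2}} . \tag{21}$$
Multiply by $\det H_\delta^{1/2}$ and split into the cells $\rho e^{-t-1/m}<\xi\le\rho e^{-t}$. Markov's inequality and (20) with $k=0$ give
$$\mathbb P(\xi\le\rho e^{-t})\le(1-\pi)^{-D/2}\det(1+e^tA)^{-1/2}.$$
On this cell,
$$\det(1+\xi H_\delta^{-1})\ge\det(1+e^{-t-1/m}B),\qquad (H_\delta+\xi)^{-1}\preceq e^{|t|+1}q/\rho+\delta .$$
Since $\delta D\le m/\rho$, the numerator in (21) is at most $(Cme^{|t|}/(k\rho))^k$. This bounds the first term of (19). Taking $k=\delta=0$ in the same argument gives (18).

For the second term, use (21) for the pair $(A^{-1},H^{-1})$. Now $\xi=u^\top A^{-1}u$ and $\det(A^{-1}+H^{-1})=\mathcal D_0/\det A$. On the cell $e^t\le\rho\xi<e^{t+1/m}$,
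$$\det(H^{-1}+\xi)^{-1/2}\le(1-\pi)^{-D/2}(\xi+e^t)^{-D/2}\det(1+e^{-t-1/m}B)^{-1/2}.$$
By (20), $\mathbb E(\xi+e^t)^{-D/2}=\det A^{1/2}\det(1+e^tA)^{-1/2}$. On the same cell, $\operatorname{Tr}(H^{-1}+\xi)^{-1}\le e^{|t|}m$ and $1/\xi\le e^{|t|}\rho\le e^{|t|}m/k$. Summing over cells finishes the proof. ∎

### 2. Moments of the resolvent

**Lemma 6.** *The variable $\Lambda=\delta^{-1}+\|\rho Q_\delta\|+\|Q'\|$ satisfies $\Lambda\prec1$ in each of the following cases:*

*(i) the setting of Proposition 1;*

*(ii) the pair (13) with $(\tilde m,\tilde\kappa)=(m,\kappa_1)$, padded to dimension $D'\ge\max(2m,D+1,P)$, with moments taken also over $F$.*

*Proof.* If $A_0$ is balanced and $0\le\nu\le v_{A_0}$, then
$$\frac{\det(1+zA_0)}{\det(1+A_0)}\le e^{m(z-1)},\qquad \frac{\det(1+e^tA_0)}{\det(1+A_0)}\ge e^{mt+\nu(|t|-1)} . \tag{22}$$
The first bound follows from $1+x\le e^x$. The second holds because $\partial_t^2\log\det(1+e^tA_0)\ge v_{A_0}e^{-|t|}$.

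We claim that in both cases there are numbers $\varphi$ and $\nu\in[0,4k]$, with $\nu+v_B\ge4k$, such that for $1\le z\le4$ and all real $t$,
$$\mathbb E\det(1+zA)\le e^{\varphi+m(z-1)+Ck},\qquad \mathbb E\det(1+e^tA)^{-1/2}\le e^{-(\varphi+mt+\nu|t|)/2+Ck}. \tag{23}$$
In case (i), this is (22) with $\nu=\min(v_A,4k)$.

In case (ii), $A$ is the product matrix of the balanced pair $(A_0,B_0)=(\tau_\Sigma\Sigma,\tau_BB)$ from Section III.B. Take $e^\varphi=c_{B_0}\det(1+A_0)$, with $c_{B_0}$ computed in dimension $D$, and $\nu=\min(v_{B_0},4k)$. The first bound in (23) follows from (17) with $\delta'=0$ and from (22).

For the second, apply (18) to $e^{t_0}A_0$. Use (22) with parameter $6k\le v$ for $A_0$ and parameter $\nu$ for $B_0$. This gives
$$\mathbb E\det(1+e^{t_0}A)^{-1/2}\le e^{-(\varphi+mt_0)/2+Ck}\sum_te^{-3k|t+t_0|-\nu|t|/2}.$$
The sum is at most $4m\,e^{-\nu|t_0|/2}$, as required.

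The second matrix in (13) has $v$ equal to $m(P-m)/P$. By (5),
$$\frac{m(P-m)}P+v_{B_0}\ge\frac{m(P-d)}P\ge\frac m\Gamma\ge4k .$$
This proves the claim in case (ii).

Now insert (23) into (17) and (19), using (22) for $B$ with parameter $4k-\nu$. Write $\mathcal N=e^\varphi c_B$. Then $\mathbb E\mathcal D_\delta\le e^{Ck}\mathcal N$, and the expectation of the right side of (19) is at most $(Cm/k)^k\mathcal N^{-1/2}$. Hölder's inequality gives
$$\mathbb E\|\rho Q_\delta\|^{2k/3}\le\big(\mathbb E\,\mathcal D_\delta^{-1/2}\|\rho Q_\delta\|^k\big)^{2/3}(\mathbb E\mathcal D_\delta)^{1/3}\le(Cm/k)^{2k/3}.$$
The same argument applies to $Q'$. Since $m/k\le12\Gamma$, the lemma follows. ∎

### 3. Bounds on vectors

Put $\mathcal M=1+q/\pi$. Then $\|\mathcal M\|\le2\|q\|/\pi$, because $\|q\|\ge\pi$.

**Lemma 7.** *For every vector $x$,*
$$|p\mathcal Yx|+|Xx|\le C\Lambda|\mathcal M^{1/2}x|,\qquad |Yx|\le C\Lambda\|q\|^{1/2}|\mathcal M^{1/2}x| .$$
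*For every deterministic matrix $h$ with $\|h\|\le1$ and $\|h\|_F^2\le m$, the $L^s$ norm of $\|\mathcal M^{1/2}h\|$ is at most $C_s$.*

*Proof.* The matrix $Q_\delta^{-1}$ dominates both $H_\delta$ and $\rho/\Lambda$. Hence
$$Q\preceq Q_\delta\preceq2\Lambda(H_\delta+\rho)^{-1}\preceq2\Lambda\mathcal M .$$
Let $T=1-QA=A^{-1}Q'$. The Woodbury identity gives $Q_\delta-Q=\delta T(1+\delta Q')^{-1}T^\top$, so $TT^\top\preceq2\Lambda^2\mathcal M$. From (2),
$$p\mathcal Y=1-T^\top-Q',\qquad (1-p)\mathcal Y=Q-T .$$
The first identity bounds $|p\mathcal Yx|$. Together they give $|\mathcal Yx|\le C\Lambda\|\mathcal M\|^{1/2}|\mathcal M^{1/2}x|$. The stated bounds follow from $X=1-(p-\pi)\mathcal Y$ and $R^{-1}\le\sqrt\pi$.

For the last assertion we use a standard comparison with Gaussian matrices (Tropp 2012). The polar factor $O$ of a square Gaussian matrix $Z$ is Haar and satisfies $\mathbb E[Z\mid O]=c_D\sqrt D\,O$, with $\inf_Dc_D>0$. Chevet's inequality states that
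$$\mathbb E\|T_1ZT_2\|\le C\big(\|T_1\|\|T_2\|_F+\|T_1\|_F\|T_2\|\big)$$
(Vershynin 2018, Section 8.7). Jensen's inequality and Gaussian concentration therefore bound the $L^s$ norm of $\|q^{1/2}h\|$ by $C_s\sqrt{m/D}=C_s\sqrt\pi$. ∎

For antisymmetric $\Omega$, let $\partial_\Omega$ denote the derivative along $O\mapsto e^{t\Omega}O$. Then
$$\partial_\Omega Y=X^\top\Omega Y-Y\Omega X . \tag{24}$$
For Lipschitz $f$ on $SO(D)$ and $s\ge2$, we use the Poincaré inequality
$$\|f-\mathbb Ef\|_{L^s}\le C_sD^{-1/2}\Big\|\sup_{\|\Omega\|_F=1}|\partial_\Omega f|\Big\|_{L^s}. \tag{25}$$
It follows from the logarithmic Sobolev inequality (Meckes 2019, Section 5.3) and the moment bounds of Aida and Stroock (1994).

We also use **sign symmetry**. Conjugation by a diagonal sign matrix fixes $U$ and preserves the law of $V$. Thus $\mathbb EY_{ij}=\mathbb EY_{li}Y_{lj}=0$ for $i\ne j$.

### 4. Proof of the a priori bound (15)

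Work in case (ii) of Lemma 6, so that $p=1-G$ on the original coordinates. By (3) and (12), $E_g^{1/2}$ is the limit in law of $|G\beta-p\mathcal Y(G\beta+\sigma e_0)|$ as $D'\to\infty$.

Lemmas 6 and 7 and Section III.B give $|G\beta|+|p\mathcal YG\beta|\prec\bar J^{1/2}$.

For the noise, condition on $F$ and diagonalize $A$. For $i\ne0$, the entry $\mathcal Y_{i0}$ has mean zero. By (24), (25) and Lemma 7, its conditional $L^s$ norm is at most
$$C_s(\|q\|/n)^{1/2}\,\mathbb E[\Lambda^{4s}\mid F]^{1/(2s)},$$
uniformly in $i$. Here $\|q\|/n\le2/P$. Since $\operatorname{Tr}p^2\prec d$ by Proposition 1(b), we obtain
$$|p\mathcal Ye_0|^2=\sum_ip_i^2\mathcal Y_{i0}^2\prec d/P .$$
Fatou's lemma gives $E_g\prec\bar J+\sigma^2d/P\le\bar E_g$. ∎

## Appendix B. Derivation of Proposition 1

This appendix uses only case (i) of Lemma 6. Both $U$ and $V$ are now traceless, with norms at most $R$. Put $a=\operatorname{tr}U^2=\chi_A/n$ and $b=\operatorname{tr}V^2=\chi_B/n$. Then
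$$a,b\le1,\qquad 1-ab\ge\frac1\Gamma,\qquad \frac m\Gamma\le n\le m,\qquad \theta=\frac b{n(1-ab)} .$$
Write $Ue_i=u_ie_i$ and $Vf_j=u_j'f_j$, where $f_j=Oe_j$.

Exchanging $A$ and $B$ replaces $(X,Y,e_i)$ by $(X^\top,Y',f_j)$, where $Y'=XU$. Every estimate therefore has a primed counterpart, in which entries are taken in the basis $f_j$. The two problems are linked by
$$Y=V-VY'V,\qquad Y'=U-UYU . \tag{26}$$

### 1. Fluctuations

For deterministic unit vectors $x$, Lemmas 6 and 7 give
$$|Xx|,\ |Yx|,\ |X^\top f_j|,\ |Y'f_j|\prec1,\qquad \|X\|,\ \|Y\|\prec R .$$
The variable $\langle f_j,Xx\rangle$ has mean zero, since changing the signs of two columns of $O$ preserves $V$. Its derivative is
$$-\langle Y'f_j,\Omega Yx\rangle-\langle X^\top f_j,\Omega Xx\rangle .$$
By (25), it is $\prec D^{-1/2}$. As $Y=VX$, we obtain, for unit vectors $x,x'$,
$$|Yx|^2=\sum_ju_j'^2\langle f_j,Xx\rangle^2\prec b,\qquad \langle x,Yx'\rangle-\mathbb E\langle x,Yx'\rangle\prec\sqrt{b/D}. \tag{27}$$
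The factor $b$ is what makes our errors relative even for very wide features.

Fix $i$, and set $W=Y(U-u_i)Y$ and $\zeta=\operatorname{Tr}(U-u_i)Y$. For $\|\Omega\|_F=1$, (24) gives
$$|\partial_\Omega Ye_j|\le\|X\||Ye_j|+\|Y\||Xe_j|\prec R,\qquad |\partial_\Omega\zeta|\le4R\|X\|\|Y\|_F\prec R^2\sqrt D .$$
Thus (25) and (27) give
$$W_{jl}\prec Rb,\qquad W_{jl}-\mathbb EW_{jl}\prec R^2\sqrt{b/D},\qquad \zeta-\mathbb E\zeta\prec R^2 . \tag{28}$$

### 2. Invariance identities

Let $\partial_{li}$ correspond to $\Omega=e_le_i^\top-e_ie_l^\top$. Substituting $X=1-UY$ into (24) gives
$$\sum_l\partial_{li}Y_{lj}=(D-\zeta)Y_{ij}-\delta_{ij}\operatorname{Tr}Y-W_{ij},$$
and, for $i\ne j$,
$$\sum_lY_{lj}\,\partial_{li}Y_{ij}=Y_{ij}^2-(Y^2)_{jj}-W_{ij}Y_{ij}+Y_{ii}(Y_{jj}-W_{jj}).$$
Derivatives have mean zero under Haar measure. Applying this to $\sum_l\partial_{li}Y_{li}$ and to $\sum_l\partial_{li}(Y_{lj}Y_{ij})$ yields
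$$D\,\mathbb EY_{ii}-\mathbb E\operatorname{Tr}Y=\mathbb E[\zeta Y_{ii}+W_{ii}], \tag{29}$$
$$D\,\mathbb EY_{ij}^2-\mathbb E(Y^2)_{jj}=\mathbb E\big[(\zeta-1)Y_{ij}^2+2W_{ij}Y_{ij}+Y_{ii}(W_{jj}-Y_{jj})\big]\qquad(i\ne j). \tag{30}$$

### 3. The one-point function

Put $y_i=\mathbb EY_{ii}$ and $y_j'=\mathbb EY_{jj}'$, with averages $\bar y$ and $\bar y'$. Let $\omega=R\max_{i,j}(|y_i|,|y_j'|)$. Since $|\mathbb E\zeta|\le2D\omega$, equations (27)–(29) give
$$|y_i-\bar y|\le2\omega|y_i|+C\Gamma^c\big(n^{-1}\sqrt{b/D}+Rb/D\big). \tag{31}$$
Hence $R|y_i-\bar y|\prec\omega^2+1/m$, and likewise for the primed quantities.

Taking traces in (26) gives $\bar y=-D^{-1}\sum_ju_j'^2y_j'$ and its counterpart. Therefore $R|\bar y+b\bar y'|$ and $R|\bar y'+a\bar y|$ obey the same bound. As $1-ab\ge1/\Gamma$,
$$\omega\le C\Gamma^c(\omega^2+1/m).$$

To select the small solution, replace $p$ by $\pi+z(p-\pi)$ for $0\le z\le1$. This preserves balance and can only increase $v_A$, so the inequality holds along the whole path. Moreover, $\omega$ is continuous in $z$ and vanishes at $z=0$. For $m\ge C\Gamma^c$ we conclude that $\omega\prec1/m$.

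Now $|\bar y|\le b\omega/R\prec Rb/D$, so (31) gives $y_i\prec\sqrt{b/D}$. Collecting these bounds, for all $i,j$,
$$\mathbb E\mathcal Y_{ii}\prec1/m,\qquad Y_{ij}\prec\sqrt{b/D},\qquad \zeta\prec R^2 . \tag{32}$$

### 4. The two-point function

Every term on the right of (30) is $\prec R^2b/D=b/n$. For $W_{ij}Y_{ij}$, use $\mathbb EW_{ij}=0$, which follows from sign symmetry, together with (28). For $Y_{ii}W_{jj}$, the product of the means is $\prec(Rn)^{-1}Rb$, and the covariance is bounded by (27) and (28). The other terms are bounded directly by (32).

Exchanging $i$ and $j$ shows that the numbers $\mathbb E(Y^2)_{jj}$ agree up to $C\Gamma^cb/n$. With $y_\star=\mathbb E\operatorname{tr}Y^2$ and $y_\star'=\mathbb E\operatorname{tr}Y'^2$, we obtain
$$D\,\mathbb EY_{ij}^2-y_\star\prec b/n\qquad(i\ne j). \tag{33}$$

Squaring (26) gives
$$\operatorname{tr}Y^2=b-2\operatorname{tr}V^3Y'+D^{-1}\sum_{j,l}u_j'^2u_l'^2Y_{jl}'^2 .$$
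The middle term has mean at most $2b\omega$ in absolute value. In the last term, use the primed version of (33). The diagonal $j=l$ costs at most $C\Gamma^cD^{-2}\sum_ju_j'^4\prec b/n$. Thus
$$y_\star-b-b^2y_\star'\prec b/n,\qquad y_\star'-a-a^2y_\star\prec a/n .$$
Solving gives $y_\star-b/(1-ab)\prec b/n$. Therefore
$$\mathbb E\mathcal Y_{ij}^2-\theta\prec\theta/m\quad(i\ne j),\qquad \mathbb E\mathcal Y_{ii}^2\prec\theta\prec1/m . \tag{34}$$

### 5. Completion of the proof

By sign symmetry,
$$\mathbb EJ=|x|^2-2\sum_ix_ih_ix_i'\,\mathbb E\mathcal Y_{ii}+\sum_{l,i}h_l^2x_i'^2\,\mathbb E\mathcal Y_{li}^2 .$$
Equations (32) and (34), with $|hx'|\le|x|$, give $\mathbb EJ-\bar J\prec\bar J/m$.

Each coordinate $(\mathcal Yx')_l$ has mean $x_l'\,\mathbb E\mathcal Y_{ll}$ and, by (27), fluctuations $\prec\sqrt\theta\,|x'|$. Hence $J\prec\bar J$.

For $\|\Omega\|_F=1$, Lemma 7 gives
$$|\partial_\Omega\sqrt J|\le R\big(\|Xh\||Yx'|+\|Yh\||Xx'|\big)\prec R\|q\|^{1/2}|x'| .$$
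Applying (25) and multiplying by $\sqrt J+\mathbb E\sqrt J\prec\bar J^{1/2}$ completes part (a).

For part (b), recall that $1-G=p+g\mathcal Yg$. The mean of its trace is $m+O(\Gamma^c)$ by (32). Apply part (a) with $h=g$, $x=p_ie_i$ and $x'=-g_ie_i$, and sum over $i$. This gives
$$\mathbb E\operatorname{Tr}(1-G)^2-d\prec d/m,\qquad \operatorname{Tr}(1-G)^2\prec d .$$

Finally, for $j=1,2$, the derivatives of $\operatorname{Tr}(1-G)^j$ and of $\|1-G\|_F$ are at most
$$4R\|Xg\|\|Yg\|_F\prec R\sqrt{bv_A}.$$
By (25), each of these quantities fluctuates by $\prec\sqrt{bv_A/n}$. This is at most $1$, which gives the two absolute bounds. It is also at most $\sqrt{\theta v_A}\le\sqrt{d/v_A}$, which gives the relative bound when $v_A\ge m/\Gamma$. ∎
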